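# Stabilization of linear systems of a random structure with many switching components: a small parameter method uniform in the size of the system

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system made of $n$ independently switching components has exponentially many modes, and its total switching intensity grows with $n$. We study the optimal stabilization of linear stochastic systems of this kind with Wiener noise, Poisson perturbations and jumps of the phase vector. The coefficients are bounded in norm and are sums of terms that each involve a bounded number of components. The quadratic cost is uniformly positive definite. If the optimal cost is bounded over all initial modes, the solution of the coupled Riccati equations is, up to an error $\delta$, a polynomial of degree $O(\log(1/\delta))$ in the modes. We deduce that uniformly stabilizable frozen modes remain stabilizable when every component switches with intensity at most $\varepsilon_0$, where $\varepsilon_0$ does not depend on $n$ or on the dimension. In the worst case, the small parameter series has radius of convergence of order $1/n$. Nevertheless, it is asymptotic uniformly in $n$, with remainder $K^pp!\,\varepsilon^p$, and the factorial is sharp. For networks of bounded degree with bounded optimal cost, a local, nearly optimal feedback is constructed in a number of operations linear in $n$.

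## 1. Introduction

The problem studied here is the synthesis of an optimal stabilizing control for a linear system whose structure is determined by many Markov chains. It arises whenever the links, actuators or subsystems of a large plant fail and recover separately. In principle it is solved by coupled Riccati equations, one for each mode [3]. For $n$ two-state components, however, there are $2^n$ equations.

Lukashiv, Litvinchuk, Malyk, Golebiewska and Nazarov [1], following Kats [2], solve such equations by a small parameter method. Their Theorem 5 states that if every frozen mode is stabilizable and the intensities are $\varepsilon r_{ij}$ with $\varepsilon$ small, then the optimal control exists and is a convergent power series in $\varepsilon$. The majorant argument behind this result treats the whole generator as a small perturbation. For $n$ components it therefore needs $n\varepsilon$ to be small. The slow switching conditions of Chatterjee and Liberzon [4] also restrict the switching signal as a whole. But in a large system of reliable components $\varepsilon$ is small and $n\varepsilon$ is large, so no mode lasts long enough for its own stability to be felt.

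We show that the method remains valid in this regime. The reason is a structural property of the Riccati equations that requires no smallness. If the coefficients have bounded degree as functions of the modes and the optimal cost is bounded, then the solution is approximated geometrically fast by functions of low degree.

The exponential number of modes has been approached in several ways. Ogura and Preciado [5] give sufficient stability conditions of linear size for uncontrolled spreading processes with independently switching links. Xiong, Ugrinovskii and Petersen [6] give sufficient conditions for stabilization from local modes. Du, Balzano and Ozay [7] merge similar modes. For networks without switching, Shin, Lin, Qu, Wierman and Anitescu [8] prove that local controllers are nearly optimal, in discrete time and on graphs of subexponential growth; see also Zhang, Li and Li [9]. We are not aware of an earlier size-independent switching threshold or expansion under frozen stabilizability and bounded degree alone.

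Three ideas are borrowed. Locality through polynomial approximation of an inverse operator goes back to Demko, Moss and Smith [10], and is applied to linear-quadratic control in [8]. Bounding the sensitivity of a low-degree function by Markov's inequality is due to Nisan and Szegedy [11]; see [12, 13] for bounded and vector-valued functions. The majorant equation in Section 5 follows [1].

Section 2 describes the model. Section 3 establishes the low-degree structure of the optimal Lyapunov function (Theorem 1). Section 4 derives the size-independent threshold (Theorem 2). Section 5 justifies the small parameter series uniformly in $n$ (Theorem 3). Section 6 gives the synthesis algorithm (Theorem 4). Four examples show the limits of these statements.

## 2. Task definition

Let $Y$ be a finite set. A mode is a point $y=(y_1,\dots,y_n)\in Y^n$. We are given finitely many *events* $\alpha$. Each has a component $v(\alpha)$, a map $\phi_\alpha:Y\to Y$ and an intensity $q_\alpha\ge0$. The mode $y^\alpha$ is obtained from $y$ by applying $\phi_\alpha$ to the coordinate $v(\alpha)$. For a function $f$ of the mode put
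$$f^\alpha(y)=f(y^\alpha),\qquad \nabla_\alpha f=f^\alpha-f,\qquad \mathcal Q_q=\sum_\alpha q_\alpha\nabla_\alpha .$$

Take mutually independent Poisson processes $N_\alpha$ with intensities $q_\alpha$ and finitely many scalar Wiener processes $w_l$. The mode $\xi(t)$ jumps to $\xi(t-)^\alpha$ at the jumps of $N_\alpha$. Its coordinates are independent Markov chains, and its generator is $\mathcal Q_q$. Consider the system
$$dx=[A(\xi)x+B(\xi)u]\,dt+\sum_l\sigma_l(\xi)x\,dw_l+\sum_\alpha J_\alpha(\xi)x\,dN_\alpha,\tag{1}$$
with $x(0)=x_0\in\mathbb R^m$ and $\xi(0)=y$. Càdlàg processes in integrands are always replaced by their left limits. Controls are predictable, with $\mathbf E\int_0^t|u|^2ds<\infty$ for all $t$. The quality functional is
$$I_u(y,x_0)=\mathbf E\int_0^\infty\big[x^TM(\xi)x+u^TD(\xi)u\big]dt.\tag{2}$$
For a matrix function, $\|f\|$ denotes the maximum over $y$ of the spectral norm of $f(y)$.

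**Definition 1.** A function on $Y^n$ has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates.

**Definition 2.** A set of events is *sparse* if it contains at most one event of each component. The *level* of a vector $q\ge0$ of intensities is $\max_v\sum_{v(\alpha)=v}q_\alpha$.

Throughout the paper we assume the following, with an integer $d\ge1$ and a number $a\ge1$.

**(A1)** The functions $A,B,\sigma_l,J_\alpha,M^{-1},D^{-1}$ have degree at most $d$.

**(A2)** The norms $\|A\|$, $\|B\|$, $\|\sum_l\sigma_l^T\sigma_l\|$ are at most $a$, and $\|\sum_{\alpha\in\Lambda}J_\alpha\|\le a$ for every sparse set $\Lambda$. The matrices $M,D$ are symmetric, with eigenvalues in $[a^{-1},a]$.

**(A3)** The level of $q$ is at most $a$.

For example, any $A(y)=\sum_vA_v(y_v)$ with $\|A\|\le a$ is allowed, and the matrices $A_v$ may be dense. The letters $C,c$ denote positive constants depending only on $a$ and $d$.

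**Definition 3.** The system has *cost bound* $\Gamma\ge1$ if $\inf_uI_u(y,x_0)\le\Gamma|x_0|^2$ for all $y$ and $x_0$.

**Remark 1.** Events with $\phi_\alpha=\mathrm{id}$ are Poisson perturbations. A switch $i\to j$ of component $v$ with phase jump $x\mapsto K_{ij}x$ is an event that moves only the state $i$, with $J_\alpha=\mathbf 1\{y_v=i\}(K_{ij}-I)$. The random jumps $K_{ij}+\sum_{s=1}^N\zeta_sQ_s$ of [1], with independent centered $\zeta_s$ of variance one, are covered too. They give the same Riccati equations as $2N$ equally likely events with matrices $K_{ij}\pm\sqrt NQ_s$. Impulses at deterministic times are not considered.

We record two averaging devices. First, a vector of level at most 1 is a convex combination of indicators of sparse sets: choose at most one event of each component, independently, with the given probabilities.

Second, for a sparse set $\Lambda$ and signs $s=(s_\alpha)_{\alpha\in\Lambda}$, put $J^s=\sum s_\alpha J_\alpha$ and $\nabla^s=\sum s_\alpha\nabla_\alpha$. Then $\|J^s\|\le2a$. Averaging over independent uniform sign vectors $s,s'$, with coordinatewise product $ss'$, gives
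$$\begin{aligned}\sum_{\alpha\in\Lambda}J_\alpha^TP^\alpha&=(J^{\mathbf 1})^TP+\mathbf E\,(J^s)^T\nabla^sP,\\ \sum_{\alpha\in\Lambda}J_\alpha^TP^\alpha J_\alpha&=\mathbf E\,(J^s)^TPJ^s+\mathbf E\,(J^s)^T(\nabla^{ss'}P)J^{s'}.\end{aligned}\tag{3}$$
Taking $P=I$, we obtain
$$\Big\|\sum_\alpha q_\alpha J_\alpha\Big\|\le a^2,\qquad\Big\|\sum_\alpha q_\alpha J_\alpha^TJ_\alpha\Big\|\le4a^3.\tag{4}$$

For a symmetric matrix function $P$, define the feedback $u_P=-D^{-1}B^TPx$ and
$$\mathcal D_qP=\sum_\alpha q_\alpha\big[(I+J_\alpha)^TP^\alpha(I+J_\alpha)-P\big],$$
$$\mathcal R_q(P)=A^TP+PA-PBD^{-1}B^TP+\sum_l\sigma_l^TP\sigma_l+\mathcal D_qP+M.$$
Let $\mathcal L_u$ be the weak infinitesimal operator of $(x,\xi)$. Completing the square gives
$$\mathcal L_u(x^TPx)+x^TMx+u^TDu=x^T\mathcal R_q(P)x+|D^{1/2}(u-u_P)|^2.\tag{5}$$
The next statement is standard (cf. [3]).

**Lemma 1.** Let the system have cost bound $\Gamma$. Then $\inf_uI_u(y,x_0)=x_0^TG(y)x_0$, where $0\le G\le\Gamma I$ and $\mathcal R_q(G)=0$. The control $u_G$ is optimal.

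*Proof of Lemma 1.* Solve $\dot P_t=\mathcal R_q(P_t)$ with $P_0=0$. As long as the solution exists, (5) and Itô's formula show that $x_0^TP_t(y)x_0$ is the optimal cost on $[0,t]$. Hence $P_t$ is nondecreasing and bounded by $\Gamma I$. It therefore exists for all $t$ and converges to a zero $G$ of $\mathcal R_q$, with $x_0^TGx_0\le\inf_u I_u$. Integrating (5) with $P=G$ and $u=u_G$ gives $I_{u_G}\le x_0^TGx_0$.

*End of proof of Lemma 1.*

## 3. Structure of the optimal Lyapunov function

We first write (1) as a bounded linear constraint. Fix the initial mode $y$ and put $W=\operatorname{diag}(M,D)$. Let $\mathcal H$ be the Hilbert space of predictable $\mathbb R^m$-valued processes with $\|f\|_{\mathcal H}^2=\mathbf E\int_0^\infty|f|^2dt<\infty$. Let $\mathcal Z$ be the Hilbert space of predictable pairs $z=(x,u)$ with $\|z\|_{\mathcal Z}^2=\mathbf E\int_0^\infty z^TWz\,dt<\infty$. The entries of such a pair need not be related to each other.

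For $z\in\mathcal Z$, let $Lz$ be the solution, starting from zero, of
$$d\eta=[-\eta+(A+I)x+Bu]\,dt+\sum_l\sigma_lx\,dw_l+\sum_\alpha J_\alpha x\,dN_\alpha.\tag{6}$$
Put $\mathcal Cz=x-Lz$ and $(\iota x_0)(t)=e^{-t}x_0$. A pair $z\in\mathcal Z$ is a trajectory of (1) exactly when $\mathcal Cz=\iota x_0$. Finally, put $S=\mathcal C\mathcal C^*$ and $b=40a^5$.

**Lemma 2.** The operator $\mathcal C:\mathcal Z\to\mathcal H$ is bounded, and $S\le bI$. If the system has cost bound $\Gamma$, then $S\ge c\,\Gamma^{-2}I$.

*Proof of Lemma 2.* Compensate the Poisson processes in (6). Convolution with $e^{-t}$ is a contraction of $L^2$, so Itô's isometry and (4) give
$$\|\mathcal Cz\|_{\mathcal H}\le\Big(2+a+a^2+\sqrt{(a+4a^3)/2}\Big)\|x\|_{L^2}+a\|u\|_{L^2}\le\sqrt b\,\|z\|_{\mathcal Z}.$$

For the lower bound we solve $\mathcal Cz=f$ for a given $f\in\mathcal H$. Let $\zeta(0)=0$ and
$$d\zeta=-\beta\zeta\,dt+\sum_l\sigma_l(\zeta+f)\,dw_l+\sum_\alpha J_\alpha(\zeta+f)\,dN_\alpha.$$
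By (4),
$$\frac d{dt}\mathbf E|\zeta|^2\le(C-2\beta)\mathbf E|\zeta|^2+C\,\mathbf E|f|^2.$$
Fix $\beta=\beta(a)$ large enough that $\|\zeta\|_{\mathcal H}\le C\|f\|_{\mathcal H}$.

Put $g=(A+\beta I)\zeta+(A+I)f$. Let $\chi$ solve (1) from zero, with the control $u=-D^{-1}B^TG\chi$ and the additional drift $g$. By (5), for every $t$,
$$\mathbf E\int_0^t(\chi^TM\chi+u^TDu)\,ds\le2\Gamma\,\mathbf E\int_0^t|\chi||g|\,ds.$$
Thus $\|(\chi,u)\|_{\mathcal Z}\le C\Gamma\|f\|_{\mathcal H}$.

Take $z=(f+\zeta+\chi,u)$. Adding the equations for $\zeta$ and $\chi$ shows that $Lz=\zeta+\chi$. Hence $\mathcal Cz=f$ and $\|z\|_{\mathcal Z}\le C\Gamma\|f\|_{\mathcal H}$. Consequently,
$$\|f\|_{\mathcal H}^2=\langle z,\mathcal C^*f\rangle\le C\Gamma\|f\|_{\mathcal H}\|\mathcal C^*f\|_{\mathcal Z},$$
which is the required bound.

*End of proof of Lemma 2.*

The moments of $S$ can be computed by a matrix recursion. Introduce the affine maps
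$$U(P)=\begin{pmatrix}(A+I)^TP+\sum_\alpha q_\alpha J_\alpha^TP^\alpha-I\\ B^TP\end{pmatrix},$$
$$H(P)=\operatorname{diag}\Big(I+\sum_l\sigma_l^TP\sigma_l+\sum_\alpha q_\alpha J_\alpha^TP^\alpha J_\alpha,\ 0\Big).$$
Let $X_0=I/2$, $U_0=U(X_0)$ and $H_0=H(X_0)$. For $j\ge1$ define
$$F_j=-W^{-1}\Big(U_{j-1}+\sum_{i=1}^{j-1}H_{j-1-i}F_i\Big),\qquad X_j=(2-\mathcal Q_q)^{-1}\sum_{i=1}^jU_{j-i}^TF_i,\tag{7}$$
and set $U_j=U(X_j)-U(0)$, $H_j=H(X_j)-H(0)$.

**Lemma 3.** For all $j\ge0$ we have $X_j(y)=(-1)^j\iota^*S^j\iota$ and $\deg X_j\le3dj$.

*Proof of Lemma 3.* For $\tau>0$, the least squares formula gives
$$\langle\iota x_0,(I+\tau S)^{-1}\iota x_0\rangle=\min_{z\in\mathcal Z}\big\{\tau^{-1}\|z\|_{\mathcal Z}^2+\|\iota x_0-\mathcal Cz\|_{\mathcal H}^2\big\}.\tag{8}$$
Here $\iota x_0-\mathcal Cz=\eta-x$, where $\eta$ solves (6) with $\eta(0)=x_0$. So (8) is a linear-quadratic problem with state $\eta$ and control $z$. The drift of $\eta^TP(\xi)\eta$ plus the running cost equals
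$$\eta^T(\mathcal Q_qP-2P+I)\eta+2z^TU(P)\eta+z^T\big(\tau^{-1}W+H(P)\big)z.\tag{9}$$

Consider the equations
$$(W+\tau H(P))F=-\tau U(P),\qquad(2-\mathcal Q_q)P=I+U(P)^TF.\tag{10}$$
The operator $2-\mathcal Q_q$ is invertible, since $\mathcal Q_q$ is a Markov generator. After $F$ is eliminated, the implicit function theorem gives a symmetric solution $P(\tau)$, analytic near zero, with $P(0)=I/2$.

For small $\tau>0$, both $P$ and $\tau^{-1}W+H(P)$ are positive definite, and (9) equals
$$(z-F\eta)^T\big(\tau^{-1}W+H(P)\big)(z-F\eta).$$
If $z\in\mathcal Z$, then $\eta\in\mathcal H$, so $\liminf_{t\to\infty}\mathbf E|\eta(t)|^2=0$. Integration shows that the cost of $z$ is at least $x_0^TP(y)x_0$. The feedback $z=F\eta$ costs at most this amount, because $P\ge0$.

Therefore $P(\tau)(y)=\iota^*(I+\tau S)^{-1}\iota$ for small $\tau>0$. Comparing powers of $\tau$ in (10) gives (7), which proves the first assertion.

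Degrees add under products. The operations $f\mapsto f^\alpha$, $\mathcal Q_q$ and $(2-\mathcal Q_q)^{-1}$ preserve the space of functions of any fixed set of coordinates. Induction in (7) now yields
$$\deg F_j\le3dj-d,\quad\deg X_j\le3dj,\quad\deg U_j\le3dj+d,\quad\deg H_j\le3dj+2d.\tag{11}$$

*End of proof of Lemma 3.*

**Theorem 1.** Let:

1) conditions (A1)–(A3) hold;

2) the system have cost bound $\Gamma$.

Then the matrix $G$ of the optimal Lyapunov function has the expansion
$$G=\sum_{k=0}^\infty T_k,\qquad T_k=\sum_{j=0}^k\binom kjb^{-j-1}X_j,\tag{12}$$
where $T_0=I/(2b)$ and
$$\deg T_k\le3dk,\qquad0\le T_k\le\theta^kI,\qquad\theta=1-c\,\Gamma^{-2}\in(0,1).$$

*Proof of Theorem 1.* By Lemma 2 the operator $S$ is invertible, so
$$x_0^TG(y)x_0=\min\{\|z\|_{\mathcal Z}^2:\mathcal Cz=\iota x_0\}=\langle\iota x_0,S^{-1}\iota x_0\rangle.$$
The same lemma gives $0\le I-S/b\le\theta I$. Hence $S^{-1}=b^{-1}\sum_k(I-S/b)^k$. By Lemma 3, $T_k(y)=b^{-1}\iota^*(I-S/b)^k\iota$ and $\deg T_k\le3dk$. Since $\iota^*\iota=I/2$, the remaining bounds follow.

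*End of proof of Theorem 1.*

**Remark 2.** In particular, $I/(2b)\le G\le\Gamma I$. Suppose a closed-loop system satisfies $\mathcal L_u(x^TGx)\le-\frac12x^TMx$. Gronwall's inequality and the maximal inequality for nonnegative supermartingales then give, for all $\rho>0$,
$$\mathbf E|x(t)|^2\le2b\Gamma e^{-t/(2a\Gamma)}|x_0|^2,\qquad\mathbf P\Big\{\sup_{t\ge0}|x(t)|\ge\rho\Big\}\le\frac{2b\Gamma|x_0|^2}{\rho^2}.\tag{13}$$
These are exponential stability in mean square and stability in probability, with constants independent of the size of the system.

## 4. Stability in probability under additional switches

On arbitrary functions, a generator of level 1 can have norm of order $n$. On functions of low degree its norm does not grow with $n$. The first part of the following proof is the argument of [11, 12].

**Lemma 4.** Let $r$ have level at most 1, and let $P$ be symmetric of degree at most $k$. Then
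$$\|\mathcal D_rP\|\le C(1+k^2)\|P\|.$$

*Proof of Lemma 4.* By convexity we may assume that $r$ is the indicator of a sparse set $\Lambda$. Fix $y$, and apply each event of $\Lambda$ to $y$ independently with probability $t$. The mean value $p(t)$ of $P$ at the resulting mode is a polynomial of degree at most $k$. It satisfies $\|p(t)\|\le\|P\|$ on $[0,1]$, and
$$p'(0)=\sum_{\alpha\in\Lambda}\nabla_\alpha P(y).$$

Markov's inequality [14] states that $|p'(0)|\le2k^2\max_{[0,1]}|p|$ for scalar polynomials of degree at most $k$. It extends to matrices by applying linear functionals. Splitting $\Lambda$ according to the signs, we get $\|\nabla^sP\|\le4k^2\|P\|$ for every sign vector $s$. Finally,
$$\mathcal D_rP=\sum_{\alpha\in\Lambda}\big[\nabla_\alpha P+J_\alpha^TP^\alpha+(J_\alpha^TP^\alpha)^T+J_\alpha^TP^\alpha J_\alpha\big],$$
and (3) completes the estimate.

*End of proof of Lemma 4.*

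**Theorem 2.** Let:

1) conditions (A1)–(A3) hold;

2) the system with intensities $q$ have cost bound $\Gamma$ and optimal matrix $G$;

3) $r\ge0$ be any vector of level at most 1.

Put $\varepsilon_0=c_0\Gamma^{-6}$, where $c_0\in(0,1]$ is a suitable constant depending only on $a$ and $d$. Then, for $0\le\varepsilon\le\varepsilon_0$, the system with intensities $q+\varepsilon r$ has cost bound $2\Gamma$. The control $u_G$ stabilizes it, with the estimates (13). Its optimal matrix $G(\varepsilon)$ satisfies
$$(1+\gamma)^{-1}G\le G(\varepsilon)\le(1-\gamma)^{-1}G,\qquad\gamma=\frac{\varepsilon}{2\varepsilon_0}.$$

*Proof of Theorem 2.* By Theorem 1 and Lemma 4, there is a constant $C_0\ge1$ such that
$$\|\mathcal D_rG\|\le C\sum_{k\ge0}(1+k^2)\theta^k\le C_0\Gamma^6.$$
Take $c_0=1/(2aC_0)$. Since $\mathcal R_{q+\varepsilon r}(G)=\varepsilon\mathcal D_rG$, we have
$$-\gamma M\le\mathcal R_{q+\varepsilon r}(G)\le\gamma M,\qquad\gamma\le\tfrac12.$$

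Apply (5) to the perturbed system with $P=G$. For $u=u_G$ it gives (13), by Remark 2, and also $(1-\gamma)I_{u_G}\le x_0^TGx_0$. For any control of finite cost we have $\liminf_{t\to\infty}\mathbf E|x(t)|^2=0$, and (5) gives $(1+\gamma)I_u\ge x_0^TGx_0$.

*End of proof of Theorem 2.*

**Remark 3.** Suppose $q_\alpha=0$ whenever $\phi_\alpha\ne\mathrm{id}$. Condition 2) then says only that each frozen mode has cost bound $\Gamma$, which is the setting of Case I in [1]. For general $q$, some frozen modes may be unstabilizable. For instance, $q$ may describe repairs and $\varepsilon r$ failures.

The bound on $\mathcal D_rG$ is pointwise. So (13) remains true when $r$ is any predictable process of level at most 1. The additional switches may thus depend on each other and on the trajectory.

**Example 1 (the degree condition cannot be omitted).** Let $Y=\{0,1\}$, and let each component flip with intensity $\varepsilon$. Consider $\dot x=A(\xi)x$ with $M=I$, where
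$$A(y)=A_0=\begin{pmatrix}-1&4\\0&-1\end{pmatrix}$$
if $\sum_vy_v$ is even, and $A(y)=A_0^T$ otherwise. The frozen cost bound does not depend on $n$.

The parity flips with intensity $\nu=n\varepsilon$. Start from $x_0=(1,1)^T$ and a uniformly random parity. By symmetry, the vector $\mu(t)=\mathbf E[x(t)\mathbf 1\{\text{even parity at time }t\}]$ satisfies
$$\dot\mu=\begin{pmatrix}-1-\nu&4+\nu\\ \nu&-1-\nu\end{pmatrix}\mu.$$
It grows exponentially when $\nu>1/2$. Hence the threshold is at most $1/(2n)$.

**Example 2 (a dwell time cannot replace a small intensity).** Let $Y=\{0,1\}$ and
$$\dot x_1=-x_1,\qquad\dot x_v=-x_v+3y_{v-1}(1-y_v)x_{v-1},\quad2\le v\le n.$$
Every frozen matrix has the form $-I+3N$ with $N^2=0$ and $\|N\|\le1$. So Theorem 2 applies with constants independent of $n$.

Now let component $v$ switch from 0 to 1 at the deterministic time $v-1$, and take $x(0)=e_1$. Each component switches only once, yet $x_n(n-1)=(3/e)^{n-1}$. No dwell time imposed on the individual components gives a bound uniform in $n$.

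## 5. Small parameter method

To control all orders in $\varepsilon$, we need a submultiplicative norm in which the factor $k^2$ of Lemma 4 becomes linear. The next lemma provides one at the price of an exponential factor, which will be removed afterwards. Matrices in this section may be complex, and transposition is taken without conjugation.

**Lemma 5.** Let $\kappa\ge1$ be an integer. For $0\le k\le\kappa$ there are norms $[\,\cdot\,]_k$ on the matrix functions of degree at most $k$ such that:

1) $19^{-4\kappa}\|f\|\le[f]_k\le\|f\|$;

2) $[fg]_{k+k'}\le[f]_k[g]_{k'}$ if $k+k'\le\kappa$, and the maps $f\mapsto f^T$ and $f\mapsto I\otimes f$ do not increase the norms;

3) $[\nabla^sf]_k\le e^8\kappa\,[f]_k$ for every sparse set and every sign vector $s$.

*Proof of Lemma 5.* Call a function *elementary* if it has the form
$$f(y)=\sum_{\omega\in\Omega^n}\Phi(\omega)\prod_{v=1}^n\mu_v(y_v,\omega_v).$$
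Here $\Omega$ is a finite set, $\Phi$ has degree at most $k$ on $\Omega^n$, and the complex kernels $\mu_v$ satisfy
$$\sum_{j\in\Omega}\mu_v(i,j)=1,\qquad\sum_{j\in\Omega}|\mu_v(i,j)|\le\lambda$$
for some $\lambda\ge1$. Such a function has degree at most $k$. Give this representation the weight $\lambda^{4\kappa}\|\Phi\|$. Define $[f]_k$ as the infimum of the total weight over all decompositions of $f$ into finitely many elementary functions. This is a seminorm, and property 1) will show that it is a norm.

**I.** Identity kernels give $[f]_k\le\|f\|$. For the other inequality, fix an elementary $f$ and a mode $y$. A real vector with sum zero and $\ell^1$-norm at most $2\lambda$ is $\lambda$ times a difference of two probability vectors. Hence there are probability vectors $\pi_v^0,\dots,\pi_v^4$ with
$$\mu_v(y_v,\cdot)=\pi_v^0+\lambda(\pi_v^1-\pi_v^2)+\mathrm i\lambda(\pi_v^3-\pi_v^4).$$
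Let $p(t_1,\dots,t_4)$ be the integral of $\Phi$ against the product over $v$ of the measures $\pi_v^0+\sum_{j=1}^4t_j(\pi_v^j-\pi_v^0)$. This is a polynomial of degree at most $\kappa$. It is bounded by $\|\Phi\|$ on $[0,1/4]^4$, and $f(y)=p(\lambda,-\lambda,\mathrm i\lambda,-\mathrm i\lambda)$.

By Bernstein's growth estimate [14], a polynomial of degree at most $\kappa$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|z|+1)^\kappa$ at any $z\in\mathbb C$. Apply this in each variable with $z=8t_j-1$. We obtain $\|f(y)\|\le(19\lambda)^{4\kappa}\|\Phi\|$, which proves 1).

**II.** The product of two elementary functions is elementary over $\Omega\times\Omega'$, with the product kernels and the bound $\lambda\lambda'$. Transposition and tensoring act on $\Phi$ alone. This proves 2).

**III.** Apply the operator $\prod_{\alpha\in\Lambda}(I+ts_\alpha\nabla_\alpha)$, $t\in\mathbb C$, to an elementary function. For $v=v(\alpha)$ it replaces $\mu_v(i,\cdot)$ by
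$$(1-ts_\alpha)\mu_v(i,\cdot)+ts_\alpha\mu_v(\phi_\alpha(i),\cdot).$$
For $|t|=1/\kappa$ the weight is multiplied by at most $(1+2/\kappa)^{4\kappa}\le e^8$. The coefficient of $t$ in this operator is $\nabla^s$, so Cauchy's inequality gives 3).

*End of proof of Lemma 5.*

**Theorem 3.** Let the conditions of Theorem 2 hold, and let $q_\alpha=0$ whenever $\phi_\alpha\ne\mathrm{id}$. Then there is a constant $K$, depending only on $a,d,\Gamma$, such that:

1) $G(\varepsilon)$ has a power series $\sum_j\varepsilon^jG^{(j)}$ that converges for $|\varepsilon|<1/(Kn)$;

2) for all $p\ge1$ and all $0\le\varepsilon\le\varepsilon_0$,
$$\Big\|G(\varepsilon)-\sum_{j=0}^{p-1}\varepsilon^jG^{(j)}\Big\|\le K^pp!\,\varepsilon^p.\tag{14}$$

In particular, if $0<\varepsilon\le\varepsilon_0$ and $p=\lfloor1/(eK\varepsilon)\rfloor\ge1$, the error is at most $e^{-p}$ for every $n$.

*Proof of Theorem 3.* For $0\le\varepsilon\le\varepsilon_0$, Theorem 1 applies to the intensities $q+\varepsilon r$, with $a+1$ and $2\Gamma$ in place of $a$ and $\Gamma$. With the corresponding $b$ and $\theta$,
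$$G(\varepsilon)=\sum_kT_k(\varepsilon),\qquad\|T_k(\varepsilon)\|\le\theta^k\quad(0\le\varepsilon\le\varepsilon_0).\tag{15}$$
The term $T_0$ is constant. Fix $k\ge1$.

**I.** We first bound $T_k$ for complex $\varepsilon$. Use Lemma 5 with $\kappa=3dk$. Put $\ell=e^8\kappa$, and let $|\varepsilon|\le1/\ell$.

We have $\mathcal Q_{q+\varepsilon r}=\varepsilon\mathcal Q_r$, and $\mathcal Q_r$ has norm at most $\ell$ in each norm of Lemma 5. So $(2-\varepsilon\mathcal Q_r)^{-1}$ exists on these spaces and has norm at most 1. The recursion (7) therefore defines holomorphic functions $X_j(\varepsilon)$ and $F_j(\varepsilon)$ for $j\le k$.

Measure each function in the norm indexed by its degree bound in (11). Put $\rho_0=1$ and $\rho_j=[X_j]+[F_j]$. We claim that
$$[U_j]\le C\rho_j,\qquad[H_j]\le C\rho_j\qquad(0\le j<k).$$
The terms with $A$ and $B$ are covered by properties 1) and 2). The Wiener term equals $\Sigma^T(I\otimes X_j)\Sigma$, where $\Sigma$ is the block column of the $\sigma_l$ and $\|\Sigma\|^2\le a$. For the jump terms use convexity and (3). The part with intensities $q$ contains no differences $\nabla_\alpha$. The part with intensities $\varepsilon r$ is bounded by $C|\varepsilon|(1+\ell)\rho_j\le C\rho_j$. This proves the claim.

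It now follows from (7) that
$$\rho_j\le C\Big(\sum_{i=0}^{j-1}\rho_i\rho_{j-1-i}+\sum_{i=1}^{j-1}\rho_i\rho_{j-i}\Big),\qquad1\le j\le k.$$
Thus $\rho_j$ is at most the $j$-th Taylor coefficient of the analytic solution of
$$\psi=C\big(\tau(1+\psi)^2+\psi^2\big),\qquad\psi(0)=0.$$
So $\rho_j\le C^j$, with a new constant $C$. By property 1) and (12), $\|T_k(\varepsilon)\|\le C_1^k$, where $C_1\ge1$ depends only on $a$ and $d$.

The same argument works in the norm $\|\cdot\|$ with $\ell=2n$. Hence $T_k$ is holomorphic and bounded by $C_1^k$ on the disc
$$|\varepsilon|\le R_k:=\frac{\varepsilon_0}{3e^8d\min(k,n)}.$$

**II.** We combine this bound with (15). Let $\omega(z)$ be the harmonic measure of the unit circle in the unit disc slit along $[0,1]$. Then $\omega(z)\to0$ as $z\to0$. The function $\log\|T_k\|$ is subharmonic, so the two-constants theorem [15] gives
$$\|T_k(R_kz)\|\le\big(\theta^{1-\omega(z)}C_1^{\omega(z)}\big)^k.$$
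Consequently there is $h=h(a,d,\Gamma)>0$ such that
$$\|T_k(\varepsilon)\|\le\theta^{k/2}\qquad\text{for }|\varepsilon|\le h/\min(k,n).\tag{16}$$
The series $\sum_kT_k(\varepsilon)$ therefore converges uniformly on $|\varepsilon|\le h/n$. This proves 1). It also shows that $G^{(j)}=\sum_kT_{k,j}$, where $T_{k,j}$ are the Taylor coefficients of $T_k$.

**III.** By (16) and Cauchy's inequality, $\|T_{k,j}\|\le\theta^{k/2}(k/h)^j$. Let $0\le\varepsilon\le\varepsilon_0$ and $t=\varepsilon k/h$. Consider the remainder $T_k(\varepsilon)-\sum_{j<p}\varepsilon^jT_{k,j}$.

If $t\le1/2$, summing the Taylor tail bounds its norm by $2\theta^{k/2}t^p$. If $t>1/2$, then (15) bounds its norm by
$$\theta^{k/2}\Big(1+\sum_{j<p}t^j\Big)\le\theta^{k/2}(p+1)(2t)^p.$$
In both cases the norm is at most $\theta^{k/2}(4t)^p$. The left side of (14) is thus at most
$$\Big(\frac{4\varepsilon}h\Big)^p\sum_{k\ge1}k^p\theta^{k/2}\le\Big(\frac{4\varepsilon}h\Big)^p\frac{p!}{(1-\sqrt\theta)^{p+1}},$$
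which proves 2).

*End of proof of Theorem 3.*

**Example 3 (both parts of Theorem 3 are sharp up to the value of $K$).** Let $Y=\{0,1\}$, $M=I$ and
$$\dot x_1=-x_1,\qquad\dot x_v=-x_v+\tfrac12\xi_vx_{v-1},\quad2\le v\le n.$$
Each component passes from 1 to 0 with intensity $\varepsilon$ and stays there. Since $\frac d{dt}|x|^2\le-|x|^2$, we may take $\Gamma=1$, $a=2$ and $d=1$.

Start from $x(0)=e_1$ and $y=(1,\dots,1)$. Let $\Sigma_j(t)$ be the simplex $\{0<s_1<\dots<s_j<t\}$. Then
$$x_{j+1}(t)=2^{-j}e^{-t}\int_{\Sigma_j(t)}\prod_{i=1}^j\xi_{i+1}(s_i)\,ds.$$
The cost is therefore
$$\frac12+\sum_{j=1}^{n-1}4^{-j}\int_0^\infty e^{-2t}\iint_{\Sigma_j(t)^2}\exp\Big(-\varepsilon\sum_i\max(s_i,s_i')\Big)ds\,ds'\,dt.$$
All contributions to the coefficient of $\varepsilon^p$ have the same sign. The mean of $\sum_is_i$ over $\Sigma_j(t)$ is $jt/2$. By Jensen's inequality, for every $1\le j<n$ and $p\ge1$,
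$$\|G^{(p)}\|\ge\frac{4^{-j}}{p!}\int_0^\infty e^{-2t}\frac{t^{2j}}{(j!)^2}\Big(\frac{jt}2\Big)^pdt\ge\frac12\,16^{-j}\Big(\frac j4\Big)^p.$$
Taking $j=n-1$ shows that the radius of convergence is at most $4/(n-1)$. Taking $j=p<n$ gives $\|G^{(p)}\|\ge\frac12\,64^{-p}p!$.

## 6. Synthesis of the control and stabilization of networks

The series in $\varepsilon$ may diverge for large $n$. The series (12) converges whenever the system has a cost bound, and it can be evaluated without listing the modes. We count arithmetic operations on real numbers. The coefficients are given as sums of tables, as in Definition 1.

**Definition 4.** The system is a *network of degree* $\Delta$ if its components are the vertices of a graph of maximal degree at most $\Delta$ and the following conditions hold. Here $O_v$ consists of $v$ and its neighbors.

1. The vectors $x$ and $u$ split into blocks $x_v$ and $u_v$. Each Wiener process, like each event, is attached to a vertex. The block dimensions, $|Y|$, and the numbers of Wiener processes and events at a vertex are at most $\Delta$.
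2. The $(v,v')$ blocks of $A$ and $B$ vanish unless $v'\in O_v$, and $M,D$ are block diagonal. The $v$-th block rows of these four matrices depend only on the modes in $O_v$.
3. Each $\sigma_l$ or $J_\alpha$ attached to $v$ is supported on the blocks $O_v\times O_v$ and depends only on the modes in $O_v$.

For a network, (A1) holds with $d=\Delta+1$, and (A2) follows from uniform bounds on the blocks of $A,B,\sigma_l,J_\alpha,M^{\pm1},D^{\pm1}$.

**Theorem 4.** Let (A1)–(A3) hold, let the system have cost bound $\Gamma$, and let $0<\delta\le1$. For a suitable $C$, put
$$k=\lceil C\Gamma^2\log(2\Gamma/\delta)\rceil,\qquad P=T_0+\dots+T_k.$$
Then:

1) $\|P-G\|\le\delta$, the control $u_P$ satisfies (13), and $I_{u_P}(y,x_0)\le(1+\delta)\inf_uI_u(y,x_0)$ for all $y$ and $x_0$;

2) the function $P$ can be computed in $(2n|Y|)^{Ck}$ operations, times a fixed polynomial in the dimensions and in the numbers of Wiener processes and events;

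3) for a network of degree $\Delta$, it can be computed in $n(2\Gamma/\delta)^{C'\Gamma^2}$ operations, where $C'=C'(a,d,\Delta)$. The control at a vertex uses only the states and modes within distance $(3k+2)\Delta$ of it.

*Proof of Theorem 4.*

**I.** By Theorem 1, $\|P-G\|\le\theta^k/(1-\theta)$. For a suitable $C$ this is at most $\delta/(2a^2)$. Then
$$|D^{1/2}(u_P-u_G)|^2\le a^4\|P-G\|^2\,x^TMx\le\tfrac\delta2\,x^TMx.$$
Apply (5) to the matrix $G$ and the control $u_P$. Remark 2 gives (13), and integration gives $(1-\delta/2)I_{u_P}\le x_0^TGx_0$. This proves 1).

**II.** Store each function in (7) as a sum of tables, one for each set $V$ of at most $3dk$ components. There are at most $(n+1)^{3dk}$ such sets, and each table has at most $|Y|^{3dk}$ entries. Products are computed by multiplying pairs of tables. The operator $(2-\mathcal Q_q)^{-1}$ is applied to each table separately, by solving a linear system of order $|Y|^{|V|}$. This proves 2).

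**III.** Say that a block matrix function has *order* at most $j$ if each $(v,v')$ block is a sum of terms of the following kind. Each term depends only on the modes in a connected set that contains $v$ and $v'$ and has at most $j+1$ vertices.

The identity has order 0, and all coefficients in (A1) have order at most $\Delta$. Orders add under products, because the two connected sets involved share a vertex. Transposition, $f\mapsto f^\alpha$ and $(2-\mathcal Q_q)^{-1}$ do not increase the order. The induction (11) therefore applies to orders, with $\Delta$ in place of $d$. So $P$ has order at most $3\Delta k$, and the gain $D^{-1}B^TP$ has order at most $(3k+2)\Delta$.

A connected set of $j+1$ vertices is covered by a walk of length $2j$ from any of its vertices. Hence at most $\Delta^{2j}$ such sets contain a given vertex. Each block row and block column in (7) thus consists of at most $C_2^k$ tables, each of size at most $C_2^k$, where $C_2=C_2(\Delta)$. Each $\sigma_l$ and $J_\alpha$ involves at most $\Delta+1$ block rows and columns. The computation of step II now takes at most $nC_3^k$ operations, with $C_3=C_3(\Delta)$. This proves 3).

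*End of proof of Theorem 4.*

By Theorem 2, the cost bound needed here holds whenever the frozen modes have a common cost bound and each component switches with intensity at most $\varepsilon_0$. No growth condition on the graph is required.

**Example 4 (exponentially high accuracy is #P-hard).** Counting independent sets in graphs of maximal degree 3 is #P-complete [16]. Take such a graph with edges numbered $1,\dots,N$, and fix any rational $\varepsilon\in(0,1]$. Give each of its vertices a chain that passes from an initial state $*$ to one of the absorbing states 0 and 1, each with intensity $\varepsilon/2$.

Add a path with vertices $0,\dots,N$, and join its vertex $j\ge1$ to both ends of edge $j$. On the path take the states
$$\dot x^{(0)}=-x^{(0)},\qquad\dot x^{(j)}=-x^{(j)}+\tfrac12\chi_j(\xi)x^{(j-1)},$$
and let all other states decay with rate 1. Take $M=I$ and $x^{(0)}(0)=1$, with all other initial values zero. This is a network of bounded degree with $\Gamma=1$.

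Let $\chi_j$ indicate that both ends of edge $j$ have left $*$ and are not both equal to 1. Let $\tilde x$ be the solution when the second requirement is dropped. Then $x^{(N)}=\tilde x^{(N)}$ if the final states form an independent set, and $x^{(N)}=0$ otherwise. The final states are uniform and independent of the switching times. So the proportion of independent sets among all vertex sets equals
$$\mathbf E\int_0^\infty(x^{(N)})^2dt\Big/\mathbf E\int_0^\infty(\tilde x^{(N)})^2dt.$$

Each of these expectations is the difference of two optimal costs, with and without the last link. If all chains leave $*$ by time 1, then $\tilde x^{(N)}(t)\ge2^{-N}e^{-t}(t-1)^N/N!$ for $t\ge1$. The denominator is therefore at least $e^{-O(n)}$, and computing entries of $G$ to accuracy $e^{-O(n)}$ solves the counting problem. An algorithm with bit complexity polynomial in $n$ and $\log(1/\delta)$ would thus solve every #P problem in polynomial time.

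## 7. Discussion

In a large system with bounded-degree coefficients, the relevant small parameter is the switching intensity of one component. The total intensity may be arbitrarily large. Example 2 shows that the randomness of the switches is essential for this conclusion. Example 3 shows that a convergence proof of the kind given in [1] cannot reach this regime, since the series may diverge there.

The cost bound is required from every initial mode, and the weight $M$ must be uniformly positive definite. We do not claim that the power $\Gamma^{-6}$ in Theorem 2 is optimal. The exponent in the running time of Theorem 4 grows with $\Gamma$, and no attempt was made to obtain constants of practical size. Theorems 1, 3 and 4 use the independence of the components. For interacting components we have proved only the stability statement of Remark 3.

## 8. Conclusions

For linear systems of a random structure with bounded coefficients of bounded degree and a uniformly positive definite cost, a bound on the optimal cost forces the Riccati solution to be close to a low-degree function of the modes. This gives a stabilizability threshold and a small parameter expansion whose constants do not depend on the number of components or on the dimension. The radius of convergence of order $1/n$ and the factorial remainder are both sharp. On networks of bounded degree, at fixed cost bound and accuracy, a local, nearly optimal control is found in a number of operations linear in the size of the network.
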